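\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathcal S^{d-1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Depolarization and Slow Consensus\\ Under Personalized Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric model of biased assimilation, a population that consumes one common stream of random content splits into two antipodal clusters. \citet{dm} asked whether anything similar happens under personalized recommendations. They showed that a fixed recommendation pulls a user onto a single item. We answer the question in the setting where polarization was originally proved, in which new content keeps arriving. In each round $k$ random items appear, and every user is shown one of them, selected using her own affinities.

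We prove that a choice between two items already reverses polarization. In dimension $d$, a common uniform stream polarizes in $\Theta(d^2)$ rounds. In contrast, \emph{every} personalized selection rule drives nearly identical or nearly opposite users away from these extremes, and keeps them away for $e^{\Omega(d)}$ rounds. This holds even if an adversary picks the content distribution from a broad class and controls all but a small constant fraction of the recommendations.

For normalized Gaussian content with any well-conditioned covariance, we compute the state reached under any scale-invariant personalized rule. Below an explicit spectral threshold there are no camps: all pairs of users settle at one angle, which depends on neither the covariance nor the step size. Above the threshold, two camps of explicit width form. Finally, affinity maximization on uniform content does end in collapse, but onto a single preference rather than two, and only after $e^{\Theta(d)}$ rounds.
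\end{abstract}

\section{Introduction}

Personalized feeds are often blamed for dividing their audiences. The best understood geometric model of polarization, however, involves no personalization. In the model of \citet{hjmr}, preferences and items are unit vectors in $\R^d$. A person moves towards an item she likes and away from an item she dislikes. If everyone consumes the same uniformly random items, then any two people eventually hold identical or opposite preferences. \citet{gkt} proved the same conclusion for several variants of the update, which suggests that polarization is a robust consequence of biased assimilation.

\citet{dm} brought this model to recommender systems and asked what becomes of polarization when users see different content. Their catalog is fixed. A platform that maximizes affinity can then repeat one item forever, and the user converges to that item, an effect they call mode collapse. This leaves the comparison with mass media open. Polarization under a common stream is caused by a continuing supply of new, shared content. News and social feeds also have such a supply, and they personalize by deciding which of today's items each person sees. Similar users then receive mostly, but not exactly, the same stream.

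We study this situation by making one change to the model of \citet{hjmr}: each round offers $k$ random items instead of one, and a rule selects an item for each user from her affinities. The case $k=1$ is their model. Selecting the item of highest affinity is the policy discussed by \citet{dm}.

The cases $k=1$ and $k\ge 2$ turn out to behave very differently, for the following reason. Suppose that two users are at a small distance $r$. A shared item typically changes $r^2$ by $O(r^2/d)$. But any personalized rule shows them different items with probability at least of order $r$. Different items are nearly orthogonal, so such a round adds order $1/d$ to $r^2$. The resulting repulsion of order $r/d$ beats the attraction of order $r^2/d$.

\subsection{Our Contributions}

The slate size $k$ and the step size are arbitrary constants, and we track the dependence on $d$.
\begin{itemize}
\item {\bf Every personalized rule undoes polarization and prevents its return for exponentially long} (Theorem~\ref{thm:barrier}). The rule need only be measurable. The content distribution may be chosen adaptively, subject to tail and density bounds, and an adversary may make the recommendations in most rounds.
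\item {\bf We determine the state that replaces polarization} (Theorem~\ref{thm:phase}). For Gaussian content and scale-invariant rules there is a sharp threshold on the top eigenvalue of the covariance. Below it, the population becomes approximately a regular simplex within $O(d)$ rounds, with an angle determined by the rule alone. For the better of two items, this angle solves $\tan\theta=2\theta$. Above the threshold two camps form, whose positions do not depend on the rule.
\item {\bf Affinity maximization on uniform content ends in consensus, after $e^{\Theta(d)}$ rounds} (Theorem~\ref{thm:consensus}). For comparison, a common stream polarizes in $\Theta(d^2)$ rounds (Proposition~\ref{prop:broadcast}). The latter is the finite-time statement for uniformly random recommendations that \citet{dm} left open.
\end{itemize}

\section{Related Work}

\subsection{Geometric Models of Polarization}
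\citet{hjmr} prove almost sure polarization under a uniform common stream by showing that the angle between two users is a martingale. They list targeted interventions as a direction for future work. \citet{gkt} treat other update rules and ask for quantitative convergence bounds. Their proof for the signed update shows that two agents have a positive probability of never being split by an item. The same idea underlies our Theorem~\ref{thm:consensus}, where we also need its cost in high dimension. \citet{es} and \citet{shalova} study synchronization for related diffusions on the sphere driven by common noise. In none of these results on random content is an item selected from a slate for each individual.

\subsection{Population Effects of Recommendation}
The results of \citet{dm} on regret, stationarity and identification concern one user and a fixed catalog. \citet{dgl} analyze whether particular recommenders push a biased user towards an extreme on a single issue. \citet{cse} observe in simulations that recommendation homogenizes behavior. The work closest in spirit to ours is that of \citet{lin}, in which finitely many creators adapt to their audiences. They prove eventual consensus or polarization when every creator can reach every user, leaving the rate open. They also exhibit absorbing states with many clusters under truncation, and find experimentally that more relevant recommendations reduce polarization. Our model differs because its content is renewed. To our knowledge, ours are the first results showing that personalization reverses polarization in the geometric model, and the first to compute the resulting state or its lifetime.

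\subsection{High-Dimensional Stochastic Dynamics}
As \citet{dm} note, the preference update is the iteration of \citet{oja}. For a spiked covariance, the threshold and the alignment of a single user in Theorem~\ref{thm:phase} are those found for Oja's method by \citet{wl}. Our contribution there is the effect of selection, in particular on pairs of users. We borrow several techniques. \citet{plpp} use Volterra equations to describe stochastic gradient descent. Iterated Gaussian correlation maps and their Hermite expansions come from the study of wide networks \citep{dfs,poole}. Lemma~\ref{lem:split} adapts the subadditivity of rotation sensitivity due to \citet{ko}, and exponential drift arguments follow \citet{hajek}.

\section{Setting}

A user has a preference $p_t\in\sph$, where $d\ge2$. Her affinity for an item $q\in\sph$ is $p_t^\top q$. If she is shown $q$ in round $t$, then
\begin{equation}\label{eq:dyn}
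\tilde p_{t+1}=(I+\eta qq^\top)\tilde p_t,\qquad p_{t+1}=\tilde p_{t+1}/\|\tilde p_{t+1}\|,
\end{equation}
where $\tilde p_0=p_0$ and the step size $\eta>0$ is constant. With $\kappa=2\eta+\eta^2$, the update multiplies $\|\tilde p_t\|^2$ by $1+\kappa(p_t^\top q)^2$.

In each round, a \emph{slate} $q_1,\dots,q_k$ is drawn i.i.d.\ from a content distribution. The slate is common to all users. A typical affinity has order $d^{-1/2}$, so we define the \emph{scores} of a user as $g=\sqrt d\,(p_t^\top q_1,\dots,p_t^\top q_k)$.

\begin{definition}
A \emph{rule} is a measurable map $\psi$ from $\R^k$ to the distributions on $[k]$, not depending on $d$. A user with scores $g$ is shown $q_a$ with $a\sim\psi(g)$, independently of other users given the slate. The rule is a \emph{broadcast} if there is an index $i$ such that $\psi_i(g)=1$ for almost every $g$, and is \emph{personalized} otherwise. It is \emph{scale-invariant} if $\psi(tg)=\psi(g)$ for all $t>0$.
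\end{definition}

A broadcast is equivalent to $k=1$. Our main example is the \emph{greedy} rule $a=\arg\max_i g_i$, which is personalized for $k\ge2$. Other examples are softmax sampling, greedy selection from independently perturbed scores, and selection of the item with the largest $|g_i|$.

We follow two users $p_t,p_t'$, who are shown items $q_a,q_b$. Let $\theta_t\in[0,\pi]$ be the angle between them, and call $r_t=\sin\theta_t$ their \emph{separation}. Polarization in the sense of \citet{hjmr} means $r_t\to0$. \emph{Consensus} is the special case $\theta_t\to0$. A round \emph{splits} the users if $a\ne b$. Statements about pairs extend to populations by a union bound. In particular, those with failure probability $e^{-\Omega(d)}$ cover exponentially many users at once.

\begin{definition}\label{def:diffuse}
Fix $L>0$ and positive functions $\ell(\cdot)$ and $D(\cdot)$. A content distribution is \emph{diffuse} if, for every $U\in\R^{d\times2}$ with orthonormal columns, $x=\sqrt d\,U^\top q$ satisfies:
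\begin{enumerate}
\item $\E\exp(\|x\|^2/L)\le2$;
\item if $d\ge D(R)$, then $\Pr[x\in A]\ge\ell(R)\,\mathrm{area}(A)$ for all Borel subsets $A$ of the disc of radius $R$.
\end{enumerate}
\end{definition}

By \emph{Gaussian content} we mean $q=\xi/\|\xi\|$ with $\xi\sim N(0,\Sigma)$, where $\tr\,\Sigma=d$ and the eigenvalues satisfy $B\ge\sigma_1\ge\dots\ge\sigma_d\ge1/B$ for a constant $B$. Such content is diffuse (Lemma~\ref{lem:gauss}). \emph{Uniform content} is the case $\Sigma=I$.

Positive constants $c,C$ may change from line to line. They may depend on $k,\eta,\psi$ and the other fixed parameters, but never on $d$, $t$ or the initial preferences. When discussing a single round, we omit $t$ and mark updated quantities with a subscript $+$.

\section{Personalization and Depolarization}\label{sec:barrier}

Our first result allows the platform to be hostile. Fix $\alpha\in(0,1]$. In each round, an adversary who knows the past chooses a diffuse distribution, and the slate is drawn from it. An independent coin then lands heads with probability $\alpha$. On heads, the users are served by $\psi$. On tails, the adversary assigns items of the slate to users as it pleases.

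\begin{thm}\label{thm:barrier}
For every personalized rule there are $r_\star,c,C>0$ such that the following holds for $d\ge C$ and $0<\eps\le r_\star$. If $r_0\ge\eps$, then against any adversary, with probability at least $1-Ce^{-c\eps d}$,
\[
r_t\ge\eps/2\quad\text{for all }t\le e^{cd},\qquad\text{and}\qquad r_t\ge r_\star/2\quad\text{for all }Cd/\eps\le t\le e^{cd}.
\]
\end{thm}

The constants do not depend on $\eps$. Thus $n$ users may start in two very tight antipodal clusters, with separations as small as a large multiple of $(\log n)/d$, and all pairs will still move to constant separation. For a rule that adds private randomness, some separation is to be expected. The main point is that deterministic rules have the same effect, although identical users remain identical under them. The theorem rules out tight clusters but not broad camps, which we examine in Section~\ref{sec:phase}.

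\subsection{The Effect of a Single Round}

Let the orthonormal columns of $U$ span a plane containing $p$ and $p'$, and put
\[
W=\sum_{i=1}^k\|U^\top q_i\|^2,\qquad y=p^\top q_a,\qquad y'=p'^\top q_b .
\]
Call a round \emph{regular} if $W\le1/4$ and $|q_i^\top q_j|\le1/4$ for all $i\ne j$. The first condition of Definition~\ref{def:diffuse} gives $\E e^{dW/L}\le2^k$ and $\E e^{d(q_i^\top q_j)^2/L}\le2$. Hence a round is irregular with conditional probability at most $Ce^{-cd}$.

The following inequality holds for any assignment of items. This is what allows us to tolerate an adversary.

\begin{lemma}\label{lem:step}
There are $c_1,C_1>0$, depending only on $\eta$, such that in a regular round
\[
r_+^2\ge r^2(1-C_1W)+c_1(y^2+y'^2)\,\ind\{a\ne b\}.
\]
\end{lemma}

\begin{proof}
We have $r=\|p\wedge p'\|$ and $r_+\ge\|\omega\|/(1+\kappa W)$, where $\omega=(p+\eta yq_a)\wedge(p'+\eta y'q_b)$. If $a=b$, then $\|\omega\|\ge r$, because all singular values of $I+\eta q_aq_a^\top$ are at least one.

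Suppose $a\ne b$. Write $q_a=x+u$ and $q_b=x'+u'$, with $x,x'$ in the plane and $u,u'$ orthogonal to it. Let $A=p+\eta yx$, $A'=p'+\eta y'x'$ and $Y^2=y^2+y'^2$. Then
\[
\omega=A\wedge A'+\eta\,(y'A\wedge u'-yA'\wedge u)+\eta^2yy'\,u\wedge u'
\]
is an orthogonal decomposition. Regularity gives $\|u\|^2,\|u'\|^2\ge3/4$ and $|u^\top u'|\le1/4+W/2\le3/8$. Also $\|A\|\ge p^\top A\ge1$, and likewise $\|A'\|\ge1$. Therefore
\[
\|y'A\wedge u'-yA'\wedge u\|^2\ge\left(\tfrac34-\tfrac38\right)\left(y'^2\|A\|^2+y^2\|A'\|^2\right)\ge\tfrac38Y^2 .
\]
Next, $\|A\wedge A'-p\wedge p'\|\le CY\sqrt W$, so
\[
\|A\wedge A'\|^2\ge r^2-2CrY\sqrt W\ge r^2-\tfrac{\eta^2}8Y^2-C'r^2W .
\]
Thus $\|\omega\|^2\ge r^2(1-C'W)+\eta^2Y^2/4$. In both cases, dividing by $(1+\kappa W)^2$ proves the claim.
\end{proof}

We next show that splits are frequent, and that they often involve affinities of typical size.

\begin{lemma}\label{lem:split}
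Suppose both users are served by a personalized rule. There are $c_2,\delta\in(0,1)$ such that, for large $d$ and $r\le c_2$, with probability at least $c_2r$,
\begin{equation}\label{eq:split}
a\ne b,\qquad dW\le\delta^{-2},\qquad d(y^2+y'^2)\ge\delta^2/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X\in\R^{k\times2}$ have rows $\sqrt d\,q_i^\top U$. Then $dW=\|X\|_F^2$, and the score vectors are $Xe$ and $Xe'$, where $e=U^\top p$ and $e'=U^\top p'$ are unit vectors at angle $\theta$. We first prove the lemma when $X$ is a standard Gaussian matrix.

Let $\mathcal G$ be the event that $\|X\|_F\le1/\delta$ and that every two rows of $X$ form a matrix with least singular value at least $\delta$. This event is invariant under orthogonal maps of the plane, and its probability tends to one as $\delta\to0$. Define $\Pi(\theta)=\Pr[\mathcal G,\,a\ne b]$ for real $\theta$. This function is even and $2\pi$-periodic. It is also subadditive: among users at angles $0$, $\theta$ and $\theta+\theta'$, the first and third can be split only if one of the two consecutive pairs is.

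At $\theta=\pi/2$ the two score vectors are independent, so $\Pr[a\ne b]=1-\sum_i(\E\psi_i)^2$. This is positive because the rule is personalized. The joint law of the scores is continuous in total variation on $0<\theta<\pi$. Hence, for small $\delta$, we have $\Pi\ge c$ on an interval around $\pi/2$. Every small $\phi>0$ has a multiple $n\phi$ in this interval with $n\le\pi/\phi$, so subadditivity gives $\Pi(\phi)\ge c\phi/\pi$. Now $\theta$ equals $\phi$ or $\pi-\phi$, where $\phi=\arcsin r$. In either case, for small $r$,
\[
2\Pi(\theta)\ge\Pi(2\theta)=\Pi(2\phi)\ge2cr/\pi .
\]
On $\mathcal G\cap\{a\ne b\}$, the vector $((Xe)_a,(Xe)_b)$ has norm at least $\delta$. Since $e'$ is within $2r$ of $e$ or $-e$, the numbers $|(Xe')_b|$ and $|(Xe)_b|$ differ by at most $2r/\delta\le\delta/2$. This gives~\eqref{eq:split}.

For diffuse content and $d\ge D(1/\delta)$, the law of $X$ dominates $\ell(1/\delta)^k$ times the Gaussian law on $\{\|X\|_F\le1/\delta\}$. The general case follows.
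\end{proof}

\subsection{An Exponential Potential}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Choose $\lambda>0$ with $\lambda C_1kL\le\alpha c_2/4$. Let $V_t=e^{-\lambda dr_t}$ if all rounds before $t$ were regular, and $V_t=0$ otherwise. In a regular round, Lemma~\ref{lem:step} gives $r_+\ge r(1-C_1W)$. Hence we always have $V_+\le Ve^{\lambda C_1r\,dW}$. By Jensen's inequality,
\[
\E e^{\lambda C_1r\,dW}\le2^{\lambda C_1kLr}\le1+\alpha c_2r/4 .
\]

Suppose that $r\le r_\star$, that the coin lands heads, and that~\eqref{eq:split} holds. If $r_\star\le c_2$ is small and the round is regular, Lemma~\ref{lem:step} gives $r_+^2\ge r^2+c_3/d$ with $c_3=c_1\delta^2/8$. Then
\[
\lambda d(r_+-r)\ge\frac{\lambda c_3}{2r_\star+\sqrt{c_3/d}}\ge\log2,
\]
after decreasing $r_\star$ and taking $d$ large. So $V_+\le V/2$ on an event of probability at least $\alpha c_2r$. On that event we improve the previous bound on $V_+$ by at least $V/2$. Writing $\mathcal F_t$ for the past, we obtain
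\begin{equation}\label{eq:super}
\E[V_{t+1}\mid\mathcal F_t]\le
\begin{cases}
(1-\alpha c_2r_t/4)\,V_t & r_t\le r_\star,\\
2e^{-\lambda dr_\star} & r_t>r_\star .
\end{cases}
\end{equation}

Let $T=\lfloor e^{cd}\rfloor$ with $c$ small. Some round before $T$ is irregular with probability at most $Ce^{-cd}$. By~\eqref{eq:super}, $V_t+2(T-t)e^{-\lambda dr_\star}$ is a nonnegative supermartingale for $t\le T$. The maximal inequality gives
\begin{equation}\label{eq:ville}
\Pr\left[\max_{t\le T}V_t\ge e^{-\lambda d\eps/2}\right]\le e^{-\lambda d\eps/2}+2Te^{-\lambda dr_\star/2},
\end{equation}
which proves the first assertion.

Consider the event that the first $t$ rounds are regular and $r_0,\dots,r_t\in[\eps/2,r_\star]$. On it $V_t\ge e^{-\lambda dr_\star}$, while~\eqref{eq:super} bounds the expectation of $V_t$ on this event by $(1-\alpha c_2\eps/8)^t$. Its probability is therefore at most $e^{-d}$ for $t=\lfloor Cd/\eps\rfloor$. So, with the required probability, the separation exceeds $r_\star$ by that time. Applying~\eqref{eq:ville} from the first time it does so, with $r_\star$ in place of $\eps$, proves the second assertion.
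\end{proof}

\section{The Shape of a Personalized Population}\label{sec:phase}

From now on every round is served by $\psi$. In this section the content is Gaussian with a fixed covariance $\Sigma$, and $v$ denotes a top unit eigenvector of $\Sigma$. We describe the population throughout the exponentially long period of Theorem~\ref{thm:barrier}.

\subsection{The Correlation Map of a Rule}

For large $d$, the scores of two users are approximately Gaussian with correlation
\[
\rho_t=\frac{p_t^\top\Sigma p_t'}{\sqrt{p_t^\top\Sigma p_t}\,\sqrt{p_t'^\top\Sigma p_t'}} .
\]
Let $g,g'\in\R^k$ be jointly Gaussian, each standard, with $\E g_ig_j'=\rho\,\ind\{i=j\}$. Draw $a\sim\psi(g)$ and $b\sim\psi(g')$, and define
\[
M=\E g_a^2>0,\qquad K(\rho)=\frac1M\,\E\left[g_ag_b'\,\ind\{a=b\}\right],\qquad K_\chi(\rho)=1-\chi+\chi K(\rho).
\]
Thus $K(\rho)$ measures how correlated the two users' updates are. A broadcast has $K(\rho)=\rho$, so every correlation is a fixed point. Personalization singles out one of them.

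\begin{lemma}\label{lem:kernel}
Let $\psi$ be personalized and $0<\chi_0\le\chi\le1$. Then $K_\chi$ is a continuous self-map of $[-1,1]$ with exactly one fixed point $\rho_\chi$ in $(-1,1)$, and $\rho_\chi\ge0$. Moreover, for all $\eps_0,\eps>0$ there are $J$ and $\eps'>0$, independent of $\chi$, with the following property. Every sequence in $[-1,1]$ with $|x_0|\le1-\eps_0$ and $|x_{j+1}-K_\chi(x_j)|\le\eps'$ satisfies $|x_J-\rho_\chi|\le\eps$.
\end{lemma}

\begin{proof}
Expanding the functions $g_i\psi_i(g)$ in Hermite polynomials gives $K(\rho)=\sum_{n\ge0}b_n\rho^n$, where $b_n\ge0$ and $\sum_nb_n=M^{-1}\sum_i\E g_i^2\psi_i(g)^2\le1$. So the maps $K_\chi$ are equicontinuous self-maps of $[-1,1]$. Let $e_1,\dots,e_k$ be the standard basis. The Gaussian case of Lemma~\ref{lem:split} shows that, for small $\theta>0$,
\[
2M\,(1-K(\cos\theta))=\E\|g_ae_a-g_b'e_b\|^2\ge c\sin\theta .
\]
Hence $K_\chi(u)\le K_{\chi_0}(u)<u$ for all $u<1$ sufficiently close to one.

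Take such a $u>1-\eps_0$. Since its coefficients are nonnegative, $K_\chi$ maps the open complex disc of radius $u$ into the closed disc of radius $K_{\chi_0}(u)$. By the Schwarz--Pick lemma, it contracts the hyperbolic metric of the larger disc by the factor $K_{\chi_0}(u)/u<1$. It therefore has a unique fixed point there, to which its iterates converge uniformly in $\chi$ and in the starting point. Iterating from zero shows that this point is real and nonnegative. Letting $u\to1$ gives uniqueness in $(-1,1)$. Finally, choose $J$ so that exact iterates are within $\eps/2$ of $\rho_\chi$, and choose $\eps'$ by equicontinuity.
\end{proof}

We write $\rho_\star$ for the fixed point of $K$ itself. For the greedy rule with $k=2$,
\begin{equation}\label{eq:two}
K(\cos\theta)=\cos\theta+\frac{\sin\theta-2\theta\cos\theta}{2\pi}.
\end{equation}
The fixed point solves $\tan\theta=2\theta$, so $\theta\approx66.8^\circ$ and $\rho_\star\approx0.394$. As $k\to\infty$, the greedy rule has $\rho_\star=(1+o(1))/k$. Both computations are in Appendix~\ref{app:greedy}.

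\subsection{A Threshold for the Formation of Camps}

For $x>\sigma_2$, let
\[
H(x)=\frac{\eta}{2d}\sum_{i=2}^d\frac{\sigma_i^2}{x-\sigma_i},
\]
and let $\sigma_c>\sigma_2$ be the unique solution of $H(\sigma_c)=1$. Define
\[
\zeta=\max\{\sigma_c,\sigma_1\},\qquad \chi=H(\zeta),\qquad m=\sqrt{\frac{2(1-\chi)}{2+\eta}},\qquad F(\rho)=\frac{2\rho+\eta K(\rho)}{2+\eta}.
\]
Note that $1\le\zeta\le B+\eta B^2/2$, and that $\chi\le1$ is bounded below by a positive constant.

\begin{thm}\label{thm:phase}
Let $\psi$ be personalized and scale-invariant, and fix $\gamma,\eps\in(0,1)$. There are $c,C>0$ such that, if $d\ge C$ and $r_0\ge\eps$, then with probability at least $1-e^{-cd}$ the following holds for all $Cd\le t\le e^{cd}$.
\begin{enumerate}
\item If $\sigma_1\le\sigma_c-\gamma$, then $|p_t^\top p_t'-\rho_\star|\le\eps$.
\item If $\sigma_1\ge\sigma_c+\gamma$ and $|v^\top p_0|,|v^\top p_0'|\ge\eps$, then $|v^\top p_t-\sgn(v^\top p_0)\,m|\le\eps$, and likewise for $p_t'$. If the two signs agree, then also $|p_t^\top p_t'-F(\rho_\chi)|\le\eps$.
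\end{enumerate}
For uniform content, the first conclusion holds without scale invariance.
\end{thm}

In the first case, it makes no difference whether two users started as allies or as opponents. All pairs reach the same nonnegative inner product. Its value is the same for every step size and covariance in this regime.

In the second case the population divides along $v$, and each user stays on the side where she began. Neither $\sigma_c$ nor $m$ depends on the rule. The rule determines the diversity within each camp, where the inner product is $F(\rho_\chi)<1$.

For example, take $\Sigma\propto I+\beta vv^\top$, so that one topic is overrepresented. As $d\to\infty$, camps form when $\beta>\eta/2$, with $m^2=(2\beta-\eta)/(\beta(2+\eta))$, and they dissolve when $\beta<\eta/2$. A common stream polarizes even at $\beta=0$.

The proof divides time into windows of length proportional to $d$. The next proposition describes one window, and is proved in Appendix~\ref{app:phase}.

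\begin{prop}\label{prop:window}
Let $\psi$ be scale-invariant or let $\Sigma=I$. Suppose $|\sigma_1-\sigma_c|\ge\gamma$, and fix $\eps_1,\eps'>0$. If $\sigma_1>\sigma_c$, assume $|v^\top p_0|,|v^\top p_0'|\ge\eps_1$. There are $T,c>0$ such that, for large $d$ and $n=\lceil Td\rceil$, with probability at least $1-e^{-cd}$ the following hold for all $n\le t\le2n$.
\begin{enumerate}
\item[(i)] $|v^\top p_t-\sgn(v^\top p_0)\,m|\le\eps'$, and likewise for $p_t'$.
\item[(ii)] $\rho_t$ is within $\eps'$ of the convex hull of $\{K_\chi(\rho_u):u\le t\}$, provided that $\sigma_1<\sigma_c$ or the two signs agree.
\item[(iii)] $p_t^\top p_t'$ is within $\eps'$ of the convex hull of $\{F(\rho_u):u\le t\}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We have $1-\rho_t^2\ge r_t^2/B^4$. By Theorem~\ref{thm:barrier} there is thus a constant $\eps_0>0$ such that, outside an event of probability $Ce^{-cd}$, we have $\rho_t\in I_0=[-1+\eps_0,1-\eps_0]$ for all $t\le e^{cd}$. Define intervals
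\[
I_{j+1}=\left(K_\chi(I_j)+[-\eps',\eps']\right)\cap[-1,1].
\]
By Lemma~\ref{lem:kernel} and continuity of $F$, we can fix $J$ and $\eps'\le\eps/2$ so that $F(I_J)$ lies within $\eps/2$ of $F(\rho_\chi)$.

In the second case, $(\sigma_c-\sigma_i)/(\sigma_1-\sigma_i)\le1-\gamma/B$ for $i\ge2$. Hence $\chi\le1-\gamma/B$, and $m\ge m_0$ for a constant $m_0>0$. In that case we take $\eps_1=\min\{\eps,m_0/2\}$ and also require $\eps'\le m_0/2$.

Apply Proposition~\ref{prop:window}, using the Markov property, to the windows that start at $0,n,2n,\dots$. In the second case, conclusion (i) for each window preserves the signs and supplies the hypothesis for the next window. After decreasing $c$, a union bound shows that all windows up to time $e^{cd}$ satisfy the proposition. Every $t\ge n$ lies in the second half of a window, so (i) gives the claim about $v^\top p_t$. When (ii) applies, induction on $j$ gives $\rho_t\in I_j$ for $2jn\le t\le e^{cd}$. Then (iii) gives $|p_t^\top p_t'-F(\rho_\chi)|\le\eps$ for $t\ge2(J+1)n$.

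In the first case, $\chi=1$ and $F(\rho_\star)=\rho_\star$. Uniform content falls under this case with $\gamma=\min\{\eta/4,1/2\}$, since $\sigma_c=1+\eta(d-1)/(2d)$.
\end{proof}

\section{Time to Collapse}\label{sec:time}

We now fix $d$ and ask what happens eventually. Throughout this section the content is uniform and the rule is greedy, with $k=1$ giving the common stream. Both results rest on the following lemma, proved in Appendix~\ref{app:time}. For $k=1$, the identity $\E\Lambda=1$ is the martingale property of \citet{hjmr}.

\begin{lemma}\label{lem:arc}
For $k\ge1$, $d\ge2$ and $0<\theta\le\pi/2$, there is a random variable $\Lambda>0$ such that:
\begin{enumerate}
\item[(i)] $\theta_+=\Lambda\theta$ whenever $a=b$, and $\Pr[a\ne b]\le C\theta$;
\item[(ii)] $\E\Lambda\le1$, with equality for $k=1$, and $\E(\Lambda-1)^2\le C/d^2$;
\item[(iii)] $\Pr[a=b,\ \Lambda\le1-c/d]\ge c$.
\end{enumerate}
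\end{lemma}

Put $Z=\sqrt\Lambda-1$ and $Z_-=\max\{-Z,0\}$. Since $|Z|\le|\Lambda-1|$ and $2Z=\Lambda-1-Z^2$, the lemma gives
\begin{equation}\label{eq:Z}
\E Z^2\le C/d^2,\qquad \E[Z_-^2;\,a=b]\ge c/d^2,\qquad \E Z\le-c/d^2 .
\end{equation}

\subsection{Polarization Under a Common Stream}

\begin{prop}\label{prop:broadcast}
If $k=1$, then $\E\sqrt{r_t}\le2e^{-ct/d^2}$ and $\E\max_{u\le t}(\theta_u-\theta_0)^2\le Ct/d^2$.
\end{prop}

Thus $n$ users are polarized to accuracy $\eps$, with probability $1-\eps$, after $O(d^2\log(n/\eps))$ rounds. In $o(d^2)$ rounds the angle of a pair hardly changes.

\begin{proof}
Negating a user commutes with the update. So Lemma~\ref{lem:arc} also describes the evolution of $\pi-\theta$ when $\pi/2<\theta<\pi$, and the angles $0$ and $\pi$ are absorbing. By~\eqref{eq:Z}, the expectation of $\sqrt{\min\{\theta_t,\pi-\theta_t\}}$ shrinks by a factor $1-c/d^2$ in each round, which gives the first bound. By (ii), $\theta_t$ is a martingale whose increments have variance at most $C/d^2$. The second bound is Doob's inequality.
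\end{proof}

\subsection{Consensus Under Affinity Maximization}

\begin{thm}\label{thm:consensus}
For every $k\ge2$ and $\eta>0$ there is a constant $C$ such that, for all $d\ge2$ and all initial preferences,
\[
\E\theta_t\le C\exp\left(-te^{-Cd}\right).
\]
In particular, every finite population reaches consensus almost surely.
\end{thm}

By Theorem~\ref{thm:barrier}, two users at constant initial separation have $\E\theta_t\ge c$ until time $e^{cd}$. The time to consensus is therefore $e^{\Theta(d)}$. Unlike mode collapse, this consensus does not come from a shortage of items, since no item is ever offered twice.

\begin{proof}
For a constant $A\ge1$, let $\Psi(\theta)=1-\exp(-Ad\sqrt{\min\{\theta,\pi/2\}})$. Suppose first that $0<\theta\le\pi/2$, and put $s=Ad\sqrt\theta$. Then
\[
1-\Psi(\theta_+)\ge e^{-s}e^{-sZ}\,\ind\{a=b\}.
\]
We have $e^{-sZ}\ge1-sZ+s^2Z_-^2/2$, and $\E[|Z|;\,a\ne b]\le C\sqrt\theta/d$ by Cauchy--Schwarz. Using~\eqref{eq:Z},
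\begin{align*}
\E[e^{-sZ};\,a=b]&\ge1-\Pr[a\ne b]-s\,\E Z-s\,\E[|Z|;\,a\ne b]+\tfrac{s^2}2\,\E[Z_-^2;\,a=b]\\
&\ge1+cs/d^2+\theta\,(cA^2-CA-C).
\end{align*}
Fix $A$ so that the last term is nonnegative. Since $\Psi(\theta)\le s\le2Ad$, we obtain
\[
\E\Psi(\theta_+)\le\Psi(\theta)-cse^{-s}/d^2\le(1-e^{-Cd})\,\Psi(\theta).
\]
The angle $0$ is absorbing, and $\Psi$ takes its maximum value on $[\pi/2,\pi]$. So $\Psi(\theta_t)$ is a supermartingale.

Now suppose $\theta>\pi/2$. In a plane containing the users, place them at angles $\pm\theta/2$. Consider the slate with $q_1$ at angle $\pi/16$ and all other items at angle $-\pi/16$. Each user prefers her own side by a margin of at least $2\sin^2(\pi/16)$. This remains true if the slate is repeated, because each round divides the tangent of her angle to the selected item by $1+\eta$. After $n_0=n_0(\eta)$ repetitions, the users are at angle at most $3\pi/16$.

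The update is Lipschitz in $(p,q)$ with a constant independent of $d$. Hence there is $\delta=\delta(\eta)\in(0,1)$ such that the final angle is at most $\pi/4$ whenever all $kn_0$ items are within $\delta$ of these positions. By the volumetric covering bound, this has probability at least $(\delta/3)^{dkn_0}$. Also $\Psi(\pi/2)-\Psi(\pi/4)\ge e^{-Cd}$.

In both cases we conclude that $\E[\Psi(\theta_{t+n_0})\mid\mathcal F_t]\le(1-e^{-Cd})\Psi(\theta_t)$. Since $\theta\le C\Psi(\theta)$, the stated bound follows. It is summable in $t$, so $\theta_t\to0$ almost surely.
\end{proof}

\section{Conclusion and Discussion}

Under biased assimilation, a common stream divides a population even when the content favors no direction. We have shown that this effect does not survive personalization in high dimension. Two items per round and any personalized rule break up tight clusters and keep them from forming again for exponentially long. For Gaussian content and scale-invariant rules, broad camps persist only when one direction is sufficiently overrepresented in the supply, and the choice of rule does not move this threshold. In the model, therefore, the supply and the step size decide whether there are camps, while the rule decides how diverse they are.

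These results complement those of \citet{dm}. With a fixed catalog, affinity maximization removes local variation quickly. With fresh content, it maintains variation for a very long time. It does not preserve anyone's initial preferences, so diversity of the population is a different goal from their stationarity objective.

Several questions remain. Our constants depend on $k$, and we have not treated slates that grow with $d$. Theorem~\ref{thm:phase} excludes a neighborhood of the threshold, and we do not know the constant in the exponent of the consensus time. Our rules also use only current scores, possibly with independent noise. A platform that learns preferences from past ratings has errors that persist over time, and it would be interesting to know how they change $\rho_\star$.

\newpage
\appendix

\section{Proofs of results in Section~\ref{sec:phase}}\label{app:phase}

\subsection{Integral Equations for a Window}

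Let $h=2\eta M/d$. We measure time by $\tau=ht$ and extend all processes as step functions. Put
\[
s^2=\tilde p^\top\Sigma\tilde p,\qquad s'^2=\tilde p'^\top\Sigma\tilde p',\qquad N=ss'K(\rho),
\]
so that $\tilde p^\top\Sigma\tilde p'=ss'\rho$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $\Sigma$ and the preferences.

\begin{lemma}\label{lem:volterra}
Let $\psi$ be scale-invariant or let $\Sigma=I$. Fix $\bar\tau,\delta>0$. For large $d$, with probability at least $1-e^{-cd}$, the following hold up to additive error $\delta$ for all $\tau\le\bar\tau$:
\begin{align}
v^\top\tilde p(\tau)&=e^{\sigma_1\tau/2}\,v^\top p_0,\label{eq:va}\\
\tilde p(\tau)^\top\tilde p'(\tau)&=p_0^\top p_0'+\int_0^\tau\left(\tilde p(u)^\top\Sigma\tilde p'(u)+\tfrac\eta2N(u)\right)du,\label{eq:vb}\\
\tilde p(\tau)^\top\Sigma\tilde p'(\tau)&=p_0^\top\Sigma e^{\tau\Sigma}p_0'+\int_0^\tau\frac{\eta}{2d}\sum_{i\ge2}\sigma_i^2e^{\sigma_i(\tau-u)}N(u)\,du.\label{eq:vc}
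\end{align}
The last two also hold with $p'$ replaced by $p$ and $N$ by $s^2$, and all statements hold with the users exchanged.
\end{lemma}

\begin{proof}
Only $O(d)$ rounds are involved. The quantity $\log\|\tilde p_t\|^2$ is at most $\kappa$ times the sum of the user's squared affinities for all items offered before $t$. By Lemma~\ref{lem:gauss}(i) and a Chernoff bound, both users' norms stay below a constant with probability at least $1-2e^{-d}$. We stop all sums below at the first time that this fails.

Let $G$ be a symmetric matrix of bounded norm that commutes with $\Sigma$. With $\tilde y=\tilde p^\top q_a$ and $\tilde y'=\tilde p'^\top q_b$, the increment of $\tilde p^\top G\tilde p'$ is exactly
\[
\Delta=\eta\,\tilde y\,q_a^\top G\tilde p'+\eta\,\tilde y'\,q_b^\top G\tilde p+\eta^2\,\tilde y\tilde y'\,q_a^\top Gq_b .
\]
By Lemma~\ref{lem:gauss}(i), $\E[e^{d|\Delta|/C}\mid\mathcal F_t]\le2$.

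We compute the conditional mean of $\Delta$ up to $o(1/d)$. By Lemma~\ref{lem:gauss}(iii) and Cauchy--Schwarz, we may replace $q_a^\top Gq_b$ by $\ind\{a=b\}\tr(G\Sigma)/d$. The resulting expression and the selection probabilities depend only on the projections of the slate onto the span of $p,p',Gp,Gp'$. By Lemma~\ref{lem:gauss}(i) and (ii), we may then replace each $\sqrt d\,q_i$ by $\xi_i\sim N(0,\Sigma)$.

The index $a$ depends on the slate only through the first user's scores. Given these scores, the mean of $\xi_i$ is $(\tilde p^\top\xi_i)\Sigma\tilde p/s^2$. Under either hypothesis of the lemma, $a$ is drawn by applying $\psi$ to the standard Gaussian vector $(\tilde p^\top\xi_i/s)_i$. The same holds for $b$. Hence
\[
\E[(\tilde p^\top\xi_a)\,\xi_a]=M\,\Sigma\tilde p,\qquad \E[(\tilde p^\top\xi_a)(\tilde p'^\top\xi_b)\ind\{a=b\}]=MN,
\]
and so
\begin{equation}\label{eq:drift}
\E[\Delta\mid\mathcal F_t]=h\left(\tilde p^\top\Sigma G\tilde p'+\frac\eta{2d}\tr(G\Sigma)\,N+o(1)\right).
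\end{equation}
For the increment of $\tilde p^\top G\tilde p$, the same calculation applies with $b=a$, which replaces $N$ by $s^2$. Similarly, the increment of $v^\top\tilde p$ has the same tail bound and has conditional mean $h(\sigma_1v^\top\tilde p/2+o(1))$.

By Bernstein's inequality for martingales, a sum of $O(d)$ increments with this tail bound is within $\delta/2$ of the sum of their conditional means, except with probability $2e^{-cd}$. Fix a final round $t$. Taking $G=I$ gives~\eqref{eq:vb} at $\tau=ht$.

For~\eqref{eq:vc}, sum the increments of $\tilde p_u^\top G_u\tilde p_u'$, where $G_u=\Sigma e^{h(t-u)\Sigma}$. Since $G_{u+1}-G_u=-h\Sigma G_{u+1}+O(d^{-2})$, the change in $G_u$ cancels the first term of~\eqref{eq:drift}. What remains is a Riemann sum for the integral in~\eqref{eq:vc}, plus the term $i=1$, which contributes $O(1/d)$. For~\eqref{eq:va}, sum the increments of $e^{h(t-u)\sigma_1/2}v^\top\tilde p_u$.

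A union bound over $t$ completes the proof, since the right-hand sides change by $O(1/d)$ between consecutive rounds.
\end{proof}

\subsection{Renewal Argument for Proposition~\ref{prop:window}}

Use coordinates in an eigenbasis of $\Sigma$ whose first vector is $v$. Put $\lambda_i=\zeta-\sigma_i$ and
\[
f(\tau)=\sum_{i\ge1}\sigma_ip_{0,i}^2e^{-\lambda_i\tau},\qquad \varphi(\tau)=\frac\eta{2d}\sum_{i\ge2}\sigma_i^2e^{-\lambda_i\tau}.
\]
In both regimes $\lambda_i\ge\gamma$ for $i\ge2$. Hence $\varphi(\tau)\le Ce^{-\gamma\tau}$, and $\int_0^\infty\varphi=\chi$. We write $*$ for convolution on $[0,\tau]$.

\begin{lemma}\label{lem:renewal}
Under the hypotheses of Proposition~\ref{prop:window}, the locally bounded solution of $S=f+\varphi*S$ satisfies $|S(\tau)-S_\infty|\le Ce^{-\gamma\tau/2}$ for some $S_\infty\in[c,C]$. If $\sigma_1>\sigma_c$, then $S_\infty=\sigma_1p_{0,1}^2/(1-\chi)$.
\end{lemma}

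\begin{proof}
Suppose $\sigma_1\le\sigma_c-\gamma$. Then $\chi=1$ and every $\lambda_i$ lies in $[\gamma,C]$. Consider the Markov chain on $[d]$ that jumps from $i$ at rate $\lambda_i$ and lands at $j\ge2$ with probability $\eta\sigma_j^2/(2d\lambda_j)$, possibly with $j=i$. Start it with mass $w_i(0)=\sigma_ip_{0,i}^2/\lambda_i$ at $i$. The total mass lies in $[c,C]$. The time of the first jump has density $f$, and later gaps between jumps are independent with density $\varphi$. So $S$ is the jump intensity $\sum_i\lambda_iw_i(\tau)$. Every state jumps at rate at least $\gamma$ to the same distribution, so two copies of the chain can be coupled at rate $\gamma$. Thus $w(\tau)$ converges in $\ell_1$ at rate $e^{-\gamma\tau}$, and the claim follows.

Suppose $\sigma_1\ge\sigma_c+\gamma$. Comparing termwise with $H(\sigma_c)=1$ gives
\[
\chi\le\int_0^\infty e^{\gamma\tau/2}\varphi(\tau)\,d\tau=H(\sigma_1-\gamma/2)\le1-\frac{\gamma}{2B}.
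\]
The stated value of $S_\infty$ therefore lies in $[c,C]$. The difference $E=S-S_\infty$ satisfies $E=O(e^{-\gamma\tau})+\varphi*E$. Multiply by $e^{\gamma\tau/2}$ and take the supremum over any bounded interval $[0,\tau_0]$. By the last display, this gives $\sup e^{\gamma\tau/2}|E(\tau)|\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Work on the event of Lemma~\ref{lem:volterra} with $\bar\tau=6\eta MT$, which exceeds $2hn$ for large $d$. Write $\approx$ for equality up to $Ce^{-\gamma\tau/2}+C_T\delta$, where $C$ depends on neither $T$ nor $\delta$. We may assume $\gamma\le1$. Such errors are then preserved by convolution with $\varphi$ or with $e^{-\zeta\tau}$.

Multiply the one-user version of~\eqref{eq:vc} by $e^{-\zeta\tau}$. This shows that $e^{-\zeta\tau}s^2$ satisfies the equation of Lemma~\ref{lem:renewal} up to error $\delta$. Gronwall's inequality, followed by the one-user version of~\eqref{eq:vb}, gives
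\begin{equation}\label{eq:norms}
e^{-\zeta\tau}s(\tau)^2\approx S_\infty,\qquad e^{-\zeta\tau}\|\tilde p(\tau)\|^2\approx(1+\eta/2)\,S_\infty/\zeta .
\end{equation}
The same holds for the second user, with a constant $S_\infty'$. Put $\bar S=\sqrt{S_\infty S_\infty'}\in[c,C]$, so that $e^{-\zeta\tau}ss'\approx\bar S$.

By~\eqref{eq:va}, $e^{-\zeta\tau/2}v^\top\tilde p(\tau)\approx0$ if $\sigma_1<\sigma_c$, and $e^{-\zeta\tau/2}v^\top\tilde p(\tau)\approx p_{0,1}$ if $\sigma_1>\sigma_c$. By the formula for $S_\infty$, both cases can be written as
\begin{equation}\label{eq:one}
e^{-\zeta\tau/2}\,v^\top\tilde p(\tau)\approx\sgn(p_{0,1})\,m\,\sqrt{(1+\eta/2)\,S_\infty/\zeta}.
\end{equation}

Under the proviso in (ii), $e^{-\zeta\tau}p_0^\top\Sigma e^{\tau\Sigma}p_0'\approx(1-\chi)\bar S$. Indeed, both sides are $\approx0$ if $\sigma_1<\sigma_c$, and both are $\approx\sigma_1p_{0,1}p_{0,1}'$ otherwise. Hence~\eqref{eq:vc} gives
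\begin{equation}\label{eq:twoa}
\bar S\rho(\tau)\approx\bar S\left(1-\chi+\int_0^\tau\varphi(\tau-u)K(\rho(u))\,du\right).
\end{equation}
Finally,~\eqref{eq:vb} gives
\begin{equation}\label{eq:three}
e^{-\zeta\tau}\,\tilde p(\tau)^\top\tilde p'(\tau)\approx\frac{(1+\eta/2)\bar S}{\zeta}\int_0^\tau\zeta e^{-\zeta(\tau-u)}F(\rho(u))\,du .
\end{equation}

The weights in these two integrals are nonnegative, with total masses $\approx\chi$ and $\approx1$ respectively. Rounds $t\ge n$ have $\tau\ge2\eta MT$. Choosing $T$ large and then $\delta$ small makes all errors as small as we wish on that range. Dividing~\eqref{eq:one} and~\eqref{eq:three} by the norms given by~\eqref{eq:norms} proves (i) and (iii). Dividing~\eqref{eq:twoa} by $\bar S$ proves (ii).
\end{proof}

\subsection{The Correlation Map of the Greedy Rule}\label{app:greedy}

For $k=2$, symmetry gives $M=1$. Write $g_1=(X+Y)/\sqrt2$ and $g_2=(X-Y)/\sqrt2$, and similarly for $g'$. With $\rho=\cos\theta$, the standard Gaussian quadrant integrals give
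\[
K(\rho)=\rho\Pr[Y,Y'>0]+\E[YY';\,Y,Y'>0]=\cos\theta\,\frac{\pi-\theta}{2\pi}+\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},
\]
which is~\eqref{eq:two}.

As $k\to\infty$, the mean of $\max_ig_i$ diverges while its variance is at most one. So the constant coefficient of $K$ is $b_0=(\E\max_ig_i)^2/(kM)=(1+o(1))/k$. For a unit vector $w$, two applications of Cauchy--Schwarz give
\[
\left(\E[g_i\,w^\top g;\,a=i]\right)^2\le\E[g_i^2;\,a=i]\sqrt{3/k}.
\]
Maximizing over $w$ and summing over $i$ gives $b_1\le\sqrt{3/k}$. Since $b_0\le K(\rho)\le b_0+b_1\rho+\rho^2$ on $[0,1]$, the fixed point is $(1+o(1))b_0$.

\section{Proofs of results in Section~\ref{sec:time}}\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
Let $P$ be the orthogonal projection onto the span of $p,p'$, and let $\mathcal A$ be the shorter arc between them. For an item $q$, put $w=\|Pq\|^2$. The map $I+\eta qq^\top$ multiplies areas in this plane by $\sqrt{1+\kappa w}$. The normalized update therefore stretches the unit circle of the plane, at the point $x$, by
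\[
J(x,q)=\frac{\sqrt{1+\kappa w}}{1+\kappa(x^\top q)^2}.
\]
Let $a(x)$ be the greedy choice of a user located at $x$, and define
\[
\Lambda=\frac1\theta\int_{\mathcal A}J(x,q_{a(x)})\,dx .
\]

(i) The set of vectors that prefer a given item is a convex cone. So if $a=b$, then $a(x)=a$ on all of $\mathcal A$, and $\theta_+=\Lambda\theta$. A split requires some hyperplane $(q_i-q_j)^\perp$ to separate the users. Each does so with probability $\theta/\pi$.

(ii) We have $|J-1|\le\kappa w$ and $\E w^2\le C/d^2$ for each item, which gives the second moment bound. The update maps the circle onto a great circle, so the average of $J(\cdot,q)$ over the circle is one. By rotation invariance, $\E J(x,q)=1$ for uniform $q$. This settles $k=1$.

For general $k$, fix $x$ and let $y=\max_ix^\top q_i$. Given the affinities of $x$, the component of $q_{a(x)}$ orthogonal to $x$ has a uniform direction. So $w=y^2+(1-y^2)u^2$, where $u$ is independent of $y$ and its law does not depend on $k$. Then
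\[
J^2=\frac1{1+\kappa y^2}+\frac{\kappa(1-y^2)u^2}{(1+\kappa y^2)^2}
\]
is decreasing in $|y|$. For $t\ge0$, put $\nu=\Pr[x^\top q_1\le t]\ge1/2$. Then
\[
\Pr[|y|\le t]=\nu^k-(1-\nu)^k\le2\nu-1=\Pr[|x^\top q_1|\le t].
\]
Thus $|y|$ is stochastically at least as large as it is for $k=1$, and $\E J(x,q_{a(x)})\le1$. Integrating over $\mathcal A$ gives $\E\Lambda\le1$.

(iii) Let $o$ be the midpoint of $\mathcal A$. Consider the event that $Pq_1$ makes an angle $\phi\le\pi/6$ with $o$, that $w=\|Pq_1\|^2\ge1/d$, and that every other $Pq_i$ is within angle $\pi/6$ of $-o$. Its probability is $6^{-k}(1-1/d)^{(d-2)/2}\ge6^{-k}/2$. On this event both users have positive affinity only for $q_1$, so $a=b=1$. The product of their affinities for $q_1$ is $w(\cos\theta+\cos2\phi)/2$. Hence
\[
\cot\theta_+=\frac{(1+\kappa w/2)\cos\theta+(\kappa w/2)\cos2\phi}{\sqrt{1+\kappa w}\,\sin\theta}\ge\cot\theta+\frac{cw}{\sin\theta}.
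\]
It follows that $\theta_+<\theta$ and $\theta-\theta_+\ge\sin(\theta-\theta_+)\ge cw\sin\theta_+\ge c'\theta_+/d$. Therefore $\Lambda\le1-c''/d$.
\end{proof}

\section{A Lemma on Gaussian Content}

\begin{lemma}\label{lem:gauss}
Let $q,q_1,q_2$ be independent draws of Gaussian content. Let $U$ have at most four orthonormal columns, and put $x=\sqrt d\,U^\top q$. The following hold uniformly in $\Sigma$ and $U$.
\begin{enumerate}
\item[(i)] $\E\exp(\|x\|^2/L)\le2$ for some $L=L(B)$.
\item[(ii)] On each fixed ball, the law of $x$ dominates $(1-o(1))\,N(0,U^\top\Sigma U)$. In particular, the two laws are within $o(1)$ in total variation.
\item[(iii)] If $\|G\|\le1$ and $i,j\in\{1,2\}$, then $\E\left(q_i^\top Gq_j-\ind\{i=j\}\tr(G\Sigma)/d\right)^2\le C/d$.
\end{enumerate}
By (i) and (ii), Gaussian content is diffuse, with parameters depending only on $B$.
\end{lemma}

\begin{proof}
(i) By a Chernoff bound, $\|\xi\|^2\ge d/2$ outside an event of probability $e^{-cd}$. When this holds, $\|x\|^2\le2\|U^\top\xi\|^2$, and we always have $\|x\|^2\le d$. So $\E\exp(\|x\|^2/L')\le C$ for some $L'=L'(B)$. By Jensen's inequality, enlarging $L'$ reduces this bound to $2$.

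(ii) Write $\xi=\Gamma w+\xi^\circ$, where $w=U^\top\xi$ and $\Gamma=\Sigma U(U^\top\Sigma U)^{-1}$. Then $\|\Gamma\|\le B^2$, and $\xi^\circ$ is independent of $w$. Since $\|\xi\|^2$ has mean $d$ and variance at most $2B^2d$, with probability $1-o(1)$ the ratio $\|\xi^\circ\|/\sqrt d$ is within $d^{-1/4}$ of one. Given such a $\xi^\circ$, the map
\[
w\mapsto x=\sqrt d\,w/\|\Gamma w+\xi^\circ\|
\]
is within $o(1)$ of the identity in $C^1$ on the ball of radius $2R$, for each fixed $R$. The change of variables formula gives the claim on the ball of radius $R$.

(iii) The variable $\xi_i^\top G\xi_j/d$ has mean $\ind\{i=j\}\tr(G\Sigma)/d$ and variance $O(1/d)$. It differs from $q_i^\top Gq_j$ by at most $|1-\|\xi_i\|\|\xi_j\|/d|$, whose second moment is $O(1/d)$.
\end{proof}

\end{document}
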